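# Minimax mean estimation for heavy-tailed data with a background sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the minimax rate for estimating the mean of an infinite-variance population from $n$ observations, assisted by $N\ge n$ observations from a related background population. The relative density of the two tails is approximated by a sum of powers with unknown exponents. The tail indices may differ, and neither tail need be regularly varying. Under the tail assumptions of Fithian & Wager (2015), our estimator has mean squared error of smaller order than their bound, without their growth condition on $N$. If the relative density has a complete asymptotic expansion, a background sample of the size they require gives error $O(n^{-1+\varepsilon})$ for every $\varepsilon>0$. Choosing the thresholds from the data costs a logarithmic factor, which we show to be unavoidable.

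## 1. Introduction

We observe independent non-negative variables $X_1,\ldots,X_n\sim F$ and $Y_1,\ldots,Y_N\sim F_0$, with $N\ge n$, and wish to estimate the mean $\mu$ of $F$. In an online experiment, for instance, the $X_i$ may be the amounts spent by treated customers and the $Y_i$ the amounts spent by everyone else. When $F$ has infinite variance, much of the uncertainty about $\mu$ comes from values so large that only the background sample contains any.

Write $S=1-F$ and $S_0=1-F_0$, and let $\alpha=1/\gamma$ and $\alpha_0=1/\gamma_0$ be the reciprocals of the two tail indices, with $1<\alpha<2$. Fithian & Wager (2015) estimate $\mu$ by exponentially tilting the background tail. They assume the condition of Hall (1982),

$$
S(x)=cx^{-\alpha}\{1+Dx^{-\beta}+o(x^{-\beta})\},\qquad S_0(x)=c_0x^{-\alpha}\{1+D_0x^{-\beta_0}+o(x^{-\beta_0})\}, \tag{1}
$$

with a common index, and require $N/n^{1/(2-2\gamma)}\to\infty$. Their Theorem 2 bounds the mean squared error of the limiting normal law by $O(n^{-r(\beta_{\min})})$, where $\beta_{\min}=\min(\beta,\beta_0)$ and $r$ is the first of the functions

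$$
r(b)=\frac{2(\alpha-1+b)}{\alpha+2b},\qquad r_0(b)=\frac{2(\alpha-1+b)}{\alpha_0+2b}. \tag{2}
$$

This improves on the rate $n^{-r(0)}$ of Winsorization. However, it depends on how close each tail is to a Pareto tail, and not on how close the two tails are to each other. Pareto fits to the $X_i$ alone achieve essentially the same rate (Peng, 2001; Johansson, 2003), so the bound does not say how much a background sample can contribute.

We answer this question with two orders of approximation. The first, $\rho$, measures how well a sum of powers describes the tail of $F$ relative to $F_0$. The second, $\rho_0$, measures how well such a sum describes the tail of $F_0$ itself, and may be zero. We show that the minimax mean squared error is of exact order

$$
R(n,N)=n^{-r(\rho)}+\min\{n^{-r(\rho_0)},\,N^{-r_0(\rho_0)}\} \tag{3}
$$

for every $N\ge n$ and every $\alpha_0>0$. Without the background sample, the order is $n^{-r\{\min(\rho,\rho_0)\}}$.

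We take the idea of reweighting the background tail from Fithian & Wager (2015), who build on Efron & Tibshirani (1996). Taddy et al. (2016) instead use the background to form a prior for the tail index. With one sample, Feuerverger & Hall (1999) reduce bias by fitting a second power term. Brahimi et al. (2013) prove asymptotic normality of a mean estimator of this kind under a third-order condition. Minimax and adaptive rates for the tail index are due to Hall & Welsh (1984) and Carpentier & Kim (2015). Shirota (2026) obtains a rate with three regimes, as in (3), for a different borrowing problem involving treatment effects.

Our main tool is an extrapolation inequality of the type studied by Turán (1984). It is known in signal processing that exponential polynomials can be estimated accurately without knowing their exponents (Harchaoui et al., 2018). A related non-degeneracy lemma for sums of powers, also proved by counting zeros, is used for one-sample inference on the tail index in arXiv:2612.08077. The version used here applies to averages against arbitrary measures, which allows the background to be irregular.

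## 2. Semiparametric estimation of the relative tail

### 2.1. Constructing a family of power sums

Let $\mathcal E_m[l,u]$ consist of the zero function and the power sums

$$
h(x)=\sum_k x^{b_k}p_k(\log x),\qquad l\le b_k\le u,\qquad \sum_k(1+\deg p_k)\le m,
$$

where the $p_k$ are real polynomials. The logarithms arise as limits when exponents coalesce. With bandwidth equal to the threshold $t$, the tilt of Fithian & Wager (2015) is proportional to $\exp(-\eta t/x)$. To first order, this is a power sum with exponents fixed at $0$ and $-1$. We fit the exponents as well.

Fix an integer $d\ge1$ and constants $B\ge2$ and $M\ge3B$. Throughout,

$$
1+1/B\le\alpha\le2-1/B,\qquad 1/B\le\alpha_0\le B,\qquad 0\le\rho,\rho_0\le B. \tag{4}
$$

Any given parameter values satisfy (4) for large $B$. Put $\theta=\alpha_0-\alpha$, and let $\Lambda(u)$ be the set of $l\in\mathcal E_d[-B,u]$ with $|l(x)|\le Mx^u$ for all $x\ge1$.

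We assume that there are $\lambda\in\Lambda(\theta)$, $h_0\in\mathcal E_d[-B,-\alpha_0]$ and non-increasing functions $\omega,\omega_0$ such that, for all $x\ge1$,

$$
M^{-1}\le x^{\alpha}S(x)\le M,\qquad M^{-1}\le x^{\alpha_0}S_0(x)\le M, \tag{5}
$$

$$
\Big|S(x)-\int_{(x,\infty)}\lambda\,dF_0\Big|\le x^{-\alpha}\omega(x), \tag{6}
$$

$$
|S_0(x)-h_0(x)|\le x^{-\alpha_0}\omega_0(x). \tag{7}
$$

The class $\mathcal P=\mathcal P(\alpha,\alpha_0,\rho,\rho_0)$ contains the pairs $(F,F_0)$ for which this holds with $\omega(x)=Mx^{-\rho}$ and $\omega_0(x)=Mx^{-\rho_0}$.

Condition (6) does not require $F$ to be absolutely continuous with respect to $F_0$. When $\rho_0=0$, condition (7) follows from (5) with $h_0=0$, so the background may have arbitrary atoms and oscillations subject to (5).

### 2.2. The mean estimator

The estimator uses working values $(a,a_0)$ for $(\alpha,\alpha_0)$, with $a>1$, and two thresholds $t\ge1$ and $s\ge0$. Set $A=(2M^2)^B$, $J=4d^2$, $t_j=A^jt$, $s_j=A^js$ and $I_j=(t_{j-1},t_j]$. Hats on $F,F_0,S,S_0$ denote empirical versions.

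Suppose first that $s\ge t$. We fit the relative density just above $t$ and the background tail just above $s$:

$$
\hat\lambda\in\mathop{\rm argmin}_{l\in\Lambda(a_0-a)}\ \max_{1\le j\le J}\Big|\hat F(I_j)-\int_{I_j}l\,d\hat F_0\Big|,\qquad
\hat h_0\in\mathop{\rm argmin}_{g\in\mathcal E_d[-B,-a_0]}\ \max_{1\le j\le J}|\hat S_0(s_j)-g(s_j)|.
$$

Let $\tilde S_0$ equal $\hat S_0$ below $s$ and $\hat h_0$ from $s$ onwards. Write $l^\#(x)$ for the derivative of $(x-t)l(x)$, and define

$$
\hat\mu(t,s)=\frac1n\sum_{i=1}^n\min(X_i,t)+\int_t^\infty\hat\lambda^\#(x)\tilde S_0(x)\,dx. \tag{8}
$$

With $\hat S_0$ in place of $\tilde S_0$, the integral would be $N^{-1}\sum_{Y_i>t}(Y_i-t)\hat\lambda(Y_i)$. Thus (8) corrects the Winsorized mean with reweighted background exceedances, and extrapolates where these become scarce.

The case $s<t$ is meant for a background too light-tailed to help. We then ignore the $Y_i$ and put

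$$
\hat\mu(t,s)=\frac1n\sum_{i=1}^n\min(X_i,t)+\int_t^\infty\hat h(x)\,dx,\qquad
\hat h\in\mathop{\rm argmin}_{g\in\mathcal E_{d^2}[-2B,-a]}\ \max_{1\le j\le J}|\hat S(t_j)-g(t_j)|. \tag{9}
$$

The values of $A$ and $J$ are chosen to simplify the proofs. Our results concern rates, and we have not optimized constants or studied numerical performance.

### 2.3. Choosing the thresholds

We tie both thresholds to a target level $v$ for the squared error:

$$
t_v=\min\{(nv)^{1/(2-a)},n^{1/a}\},\quad s_v=\min\{(Nv)^{1/(2q)},N^{1/a_0}\},\quad q=\max\Big(1-a+\frac{a_0}2,\frac1{3B^3}\Big). \tag{10}
$$

If the parameters of $\mathcal P$ are known, we take $(a,a_0)=(\alpha,\alpha_0)$ and $v=R(n,N)$. Otherwise we use the following version of the method of Lepski (1991), for $n\ge3$.

First, keep at most $\lceil n^{2B^2}\rceil$ background observations, redefining $N$ accordingly. With $x_n=n^{1/(2B)}$ and $\delta_n=\log(2M)/\log x_n$, set

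$$
a=-\frac{\log\hat S(x_n)}{\log x_n}-3\delta_n,\qquad a_0=-\frac{\log\hat S_0(x_n)}{\log x_n}-\delta_n.
$$

Return zero unless $1<a<2$ and $0<a_0\le B$.

Second, let $n'=n/\log n$, $N'=N/\log n$ and $\mathcal V=\{2^k/n':k=0,1,\ldots\}\cap(0,1]$. For $v\in\mathcal V$, let $\hat\mu_v$ be the estimator whose thresholds are given by (10) with $(n',N')$ in place of $(n,N)$.

Finally, given a constant $K$, let $\hat v$ be the smallest $v\in\mathcal V$ such that $|\hat\mu_v-\hat\mu_w|\le2Kw^{1/2}$ for all $w\in\mathcal V$ with $w\ge v$. The estimator $\hat\mu_{\rm ad}$ is the projection of $\hat\mu_{\hat v}$ onto $[0,n^{1/2}]$.

## 3. Minimax theory for mean estimation

In what follows, $C$ denotes a constant depending only on $d$, $B$ and $M$. Mean squared errors are those of the estimators themselves, and not of their limiting laws. All proofs are in the Appendix.

**Theorem 1.** *Suppose that (4)–(7) hold, and take $(a,a_0)=(\alpha,\alpha_0)$. For all $t\ge1$ and $s\ge0$, with $z=\max(t,s)$,*

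$$
E\big[\{\hat\mu(t,s)-\mu\}^2\big]\le C\Big\{\frac{t^{2-\alpha}}n+\frac{s^{2q}}N+t^{2-2\alpha}\omega(t)^2+z^{2-2\alpha}\omega_0(z)^2\Big\}. \tag{11}
$$

The bound requires no separation between the exponents of $\lambda$ or $h_0$, and no lower bound on their coefficients. It therefore holds even when the exponents cannot be estimated consistently. With $d=2$, the second-order terms in (1) can be absorbed into $\lambda$ and $h_0$, which gives a direct improvement of the earlier theorem.

**Corollary 1.** *Suppose that (1) holds with $1<\alpha<2$, and that $N\ge n$. Take $d=2$ and sufficiently large $B$ and $M$. Then there are thresholds $t(n)$ such that*

$$
E\big([\hat\mu\{t(n),t(n)\}-\mu]^2\big)=o(n^{-r(\beta_{\min})}).
$$

*If the remainders in (1) are $O(x^{-\beta-\delta})$ and $O(x^{-\beta_0-\delta})$ for some $\delta>0$, the right-hand side can be replaced by $O(n^{-r(\rho)})$ for some $\rho>\beta_{\min}$.*

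These are oracle thresholds, as in Theorem 2 of Fithian & Wager (2015). Negative observations cause no difficulty if the negative part of $X_1$ has finite variance: estimating its mean by a sample average adds $O(1/n)$ to the bound.

Our main result identifies the best possible rate, with and without the background sample.

**Theorem 2.** *Under (4), for all $N\ge n\ge1$,*

$$
\frac1{42}R(n,N)\le\inf_{\tilde\mu}\ \sup_{(F,F_0)\in\mathcal P}E\{(\tilde\mu-\mu)^2\}\le C\,R(n,N),
$$

*where the infimum is over all estimators. The upper bound is attained by $\hat\mu(t_v,s_v)$ with $(a,a_0)=(\alpha,\alpha_0)$ and $v=R(n,N)$. If the infimum is restricted to functions of $X_1,\ldots,X_n$, the same inequalities hold with $n^{-r\{\min(\rho,\rho_0)\}}$ in place of $R(n,N)$.*

Hence the background improves the minimax rate if and only if

$$
\rho>\rho_0\qquad\text{and}\qquad N\big/n^{(\alpha_0+2\rho_0)/(\alpha+2\rho_0)}\to\infty.
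$$

In that case our estimator has a faster worst-case rate than every one-sample method, however its bias is corrected. The gain continues until $N$ reaches $n^{r(\rho)/r_0(\rho_0)}$.

The next theorem gives the exact cost of not knowing the parameters. Let $F^*$ and $F_0^*$ put mass $1/2$ at zero and have survival functions $x^{-\alpha}/2$ and $x^{-\alpha_0}/2$ for $x\ge1$. This pair belongs to $\mathcal P$ for all $\rho$ and $\rho_0$.

**Theorem 3.** *(i) There is a choice of $K$, depending only on $d$, $B$ and $M$, such that for all $N\ge n\ge3$ and all parameters satisfying (4),*

$$
\sup_{\mathcal P}E\{(\hat\mu_{\rm ad}-\mu)^2\}\le C\,R(n/\log n,\,N/\log n).
$$

*(ii) Fix the parameters and $0<\eta\le1$. There is $c_\eta>0$ such that, for all sufficiently large $n$ and all $N\ge n$, any estimator $\tilde\mu$ with mean squared error at most $n^{-\eta}R(n,N)$ at $(F^*,F_0^*)$ satisfies*

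$$
\sup_{\mathcal P}E\{(\tilde\mu-\mu)^2\}\ge c_\eta\,R(n/\log n,\,N/\log n).
$$

The hypothesis of (ii) holds, for some $\eta$, whenever $\tilde\mu$ comes within a power of $\log n$ of the minimax rate on a class with strictly larger $\rho$ and $\rho_0$. The logarithms in (i) are therefore necessary.

Letting $d$ grow slowly gives a nearly parametric rate. Say that $g$ has a *complete expansion* if, for every $b>0$, it differs by $O(x^{-b})$ from some finite linear combination of non-positive powers of $x$, as $x\to\infty$.

**Corollary 2.** *There is a single estimator $\hat\mu_\infty$, depending only on the data, with the following property. Suppose that $1<\alpha<2$, $\alpha_0>0$, $N\ge n$, and (5) holds for some $M$. Suppose also that $dF(x)=x^{\theta}g(x)\,dF_0(x)$ for large $x$, where $g$ has a complete expansion. Then, for every $\varepsilon>0$,*

$$
E\{(\hat\mu_\infty-\mu)^2\}=O\big\{n^{\varepsilon}\big(n^{-1}+N^{-2(\alpha-1)/\alpha_0}\big)\big\}.
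$$

*In particular, the error is $O(n^{-1+\varepsilon})$ if $\gamma_0=\gamma$ and $N\ge n^{1/(2-2\gamma)}$. If $x^{\alpha_0}S_0(x)$ also has a complete expansion, it is $O(n^{-1+\varepsilon})$ for all $N\ge n$.*

One might hope to check (6) from the data, borrowing when $F$ resembles $F_0$ and using a Pareto fit when $F$ is close to Pareto. No procedure can guarantee the gain in both cases.

**Proposition 1.** *Let $\alpha_0=\alpha$. For each $n$ there is an $F_0$ satisfying (5) and (7), with $\omega_0(x)=Mx^{-\rho_0}$, such that for every $N$, every estimator has mean squared error at least $n^{-r(\rho_0)}/42$ either when $F=F_0$ or when $F=F^*$.*

## 4. Examples

### 4.1. Smooth tails

Generalized Pareto densities with positive tail index have the form $x^{-\alpha-1}g(x)$, where $g$ has a complete expansion and a positive limit. So do Burr, Fréchet and folded Student densities, and finite mixtures of all of these. A ratio of two such functions $g$ again has a complete expansion. Corollary 2 thus applies to any two of these distributions, provided $1<\alpha<2$.

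For two generalized Pareto laws with $\gamma=0.8$, we have $\beta_{\min}=1$. Winsorization has rate $n^{-0.4}$, and the theorem of Fithian & Wager (2015) gives $n^{-10/13}$ when $N/n^{2.5}\to\infty$. Corollary 2 gives $n^{-1+\varepsilon}$ as soon as $N\ge n$.

### 4.2. Clustered observations

Let $dF\propto f\,d\nu$ and $dF_0\propto f_0\,d\nu$, where $f$ and $f_0$ are as in §4.1. Here $\nu$ is an unknown measure on $(1,\infty)$ such that $\nu(x,2x]/x$ is bounded away from zero and infinity. It could, for instance, be concentrated on the round amounts $\{1,2,5\}\times10^k$ and the intermediate amounts $3\times10^k$. Then neither tail is regularly varying and (1) fails, but the pair belongs to $\mathcal P$ with $\rho_0=0$ and any prescribed $\rho$, for large enough $d$, $B$ and $M$.

When $\gamma=\gamma_0=0.8$, the minimax rate on this class is $n^{-r(\rho)}+N^{-0.4}$, against $n^{-0.4}$ without the background. With unequal indices, the background term is $(N^{\gamma_0/\gamma})^{-(2-2\gamma)}$. The background then counts as $N^{\gamma_0/\gamma}$ observations, so a heavier background tail is more informative.

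## Appendix. Proofs

### A.1. Notation

We write $\Delta=|\hat S-S|$, $\Delta_0=|\hat S_0-S_0|$, $\vartheta=a_0-a$ and $\epsilon=1/(4B)$. The working values are called *admissible* if

$$
a\ge1+2\epsilon,\qquad a_0\le\alpha_0,\qquad \vartheta\ge\theta.
$$

These inequalities imply $a\le\alpha$. They also ensure that $\lambda$ and $h_0$ are feasible in the minimizations of §2.2. The true values $(\alpha,\alpha_0)$ are admissible. Sampling error will enter through

$$
U=\int_0^t\Delta(x)\,dx+t\sum_{j=0}^J\Delta(t_j),\qquad
V=\int_t^{s_J}x^{\vartheta}\Delta_0(x)\,dx+\sum_{j=0}^J\{t^{1+\vartheta}\Delta_0(t_j)+s^{1+\vartheta}\Delta_0(s_j)\},
$$

where $V$ is used only when $s\ge t$.

### A.2. Proof of Theorem 1

We first show that finitely many local averages control a power sum on a whole half-line.

**Lemma 1.** *Let $|u|\le2B$, $h\in\mathcal E_{2d^2}[-2B,u]$ and $t>0$. For $1\le j\le J$, let $\nu_j$ be any probability measure on $[t_{j-1},t_j]$. Then*

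$$
|h(x)|+x|h'(x)|\le C(x/t)^{u+\epsilon}\max_{1\le j\le J}\Big|\int h\,d\nu_j\Big|\qquad(x\ge t).
$$

*Proof.* Put $m=2d^2$, so that $J=2m$, and let $f_0(y)=h(te^y)$. List each exponent of $h$ as many times as one plus the degree of its polynomial, and pad the list to obtain $b\in[-2B,u]^m$. The functions $f_k=f_{k-1}'-b_kf_{k-1}$ satisfy $f_m=0$ and

$$
f_{k-1}(y)=e^{b_ky}f_{k-1}(0)+\int_0^ye^{b_k(y-y')}f_k(y')\,dy'.
$$

Thus $f_0$ is determined by $b$ and $w=\{f_0(0),\ldots,f_{m-1}(0)\}$. It is linear in $w$ and jointly continuous in $(b,w,y)$. Downward induction gives $|f_k(y)|\le\|w\|_\infty(1+y)^{m-1-k}e^{uy}$ for $y\ge0$. Consequently,

$$
|f_0(y)|+|f_0'(y)|\le C\|w\|_\infty e^{(u+\epsilon)y}\qquad(y\ge0). \tag{A1}
$$

For any $b\in[-2B,2B]^m$ and $w\in\mathbb R^m$, define

$$
\Phi(b,w)=\max_{1\le j\le J}\ \min_{(j-1)\log A\le y\le j\log A}|f_0(y)|.
$$

Suppose that $w\neq0$. The last $f_k$ that is not identically zero is a multiple of an exponential, and so has no zeros. By Rolle's theorem applied to $e^{-b_iy}f_{i-1}(y)$, for $i\le k$ the function $f_{i-1}$ has at most one more zero than $f_i$. Hence $f_0$ has at most $m-1$ zeros. Each lies in at most two of the $2m$ intervals, so $\Phi(b,w)>0$.

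By continuity, compactness and homogeneity, $\|w\|_\infty\le C\Phi(b,w)$. On an interval attaining the maximum in $\Phi$, the function $f_0$ has constant sign, so the corresponding $|\int h\,d\nu_j|$ is at least $\Phi(b,w)$. The lemma now follows from (A1). ∎

The bound $\|w\|_\infty\le C\Phi(b,w)$ also shows that each minimization in §2.2 can be restricted to a compact set of parameters $(b,w)$, on which its criterion is continuous. Minimizers therefore exist, and we fix measurable choices. Taking $t=x$ in Lemma 1 gives

$$
|l(x)|+x|l'(x)|\le Cx^u\qquad\{l\in\Lambda(u),\ x\ge1\}. \tag{A2}
$$

The next bound holds for every realization of the data.

**Lemma 2.** *Suppose that (4)–(7) hold and that $(a,a_0)$ is admissible. Then*

$$
|\hat\mu(t,s)-\mu|\le
\begin{cases}
C\{U+V+t^{1-\alpha}\omega(t)+s^{1+\vartheta-\alpha_0}\omega_0(s)\},& s\ge t,\\
C\{U+t^{1-\alpha}\omega(t)+t^{1-\alpha}\omega_0(t)\},& s<t.
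\end{cases}
$$

*Proof.* Let $\xi(x)=S(x)-\int_{(x,\infty)}\lambda\,dF_0$. We use the integration by parts formula

$$
\int_{(x,y]}l\,dF_0=l(x)S_0(x)-l(y)S_0(y)+\int_x^yl'S_0, \tag{A3}
$$

and its analogue for $\hat F_0$.

Consider first $s\ge t$. By Fubini's theorem,

$$
\int_t^\infty(S-\xi)=\int_{(t,\infty)}(y-t)\lambda(y)\,dF_0(y)=\int_t^\infty\lambda^\#S_0,
$$

where the integrals converge absolutely because $\alpha>1$. Therefore

$$
\hat\mu(t,s)-\mu=\int_0^t(\hat S-S)-\int_t^\infty\xi+\int_t^\infty(\hat\lambda-\lambda)^\#S_0+\int_t^\infty\hat\lambda^\#(\tilde S_0-S_0). \tag{A4}
$$

Put $W=U+V+t^{1-\alpha}\omega(t)$. The first two terms of (A4) are at most $CW$ in absolute value.

For the third term, (A2) and (A3) give

$$
\Big|\int_{I_j}l\,d(\hat F_0-F_0)\Big|\le CV/t\qquad\{l\in\Lambda(\vartheta),\ 1\le j\le J\}. \tag{A5}
$$

Since $F(I_j)=\int_{I_j}\lambda\,dF_0+\xi(t_{j-1})-\xi(t_j)$, the criterion defining $\hat\lambda$ is at most $CW/t$ at $\lambda$, and hence also at $\hat\lambda$. Applying (A5) to both functions yields

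$$
\max_j\Big|\int_{I_j}(\hat\lambda-\lambda)\,dF_0\Big|\le CW/t.
$$

Because $A^{\alpha_0}\ge2M^2$, condition (5) gives $F_0(I_j)\ge t_{j-1}^{-\alpha_0}/(2M)$. Apply Lemma 1 to $\hat\lambda-\lambda\in\mathcal E_{2d}[-B,\vartheta]$, taking $\nu_j$ to be $F_0$ conditioned on $I_j$. We obtain

$$
|(\hat\lambda-\lambda)^\#(x)|\le CWt^{\alpha_0-1}(x/t)^{\vartheta+\epsilon}\qquad(x\ge t).
$$

Now $S_0(x)\le Mx^{-\alpha_0}$ and $\vartheta+\epsilon-\alpha_0\le-a+\epsilon\le-1-\epsilon$. The third term is therefore at most $CW$ in absolute value.

For the fourth term, $|\hat\lambda^\#(x)|\le Cx^\vartheta$ by (A2), so the interval $[t,s]$ contributes at most $CV$. Let $Z=\max_j\Delta_0(s_j)+s^{-\alpha_0}\omega_0(s)$. Feasibility of $h_0$ implies $|\hat h_0(s_j)-h_0(s_j)|\le2Z$ for $1\le j\le J$. Lemma 1 with point masses at the $s_j$, together with (7), gives

$$
|\hat h_0(x)-S_0(x)|\le CZ(x/s)^{-a_0+\epsilon}\qquad(x\ge s).
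$$

As $\vartheta-a_0+\epsilon\le-1-\epsilon$, the interval $[s,\infty)$ contributes at most $Cs^{1+\vartheta}Z$. This proves the first bound.

Now let $s<t$, and define $h(x)=\lambda(x)h_0(x)+\int_x^\infty\lambda'h_0$. Letting $y\to\infty$ in (A3), and using (6), (7) and (A2), we find

$$
|S(x)-h(x)|\le Cx^{-\alpha}\{\omega(x)+\omega_0(x)\}. \tag{A6}
$$

Take a term $x^bp(\log x)$ of $\lambda$ and a term $x^{\tilde b}\tilde p(\log x)$ of $h_0$. Since $b+\tilde b\le-\alpha<0$, their contribution to $h$ is $x^{b+\tilde b}$ times a polynomial in $\log x$ of degree at most $\deg p+\deg\tilde p$. Moreover, $1+\deg p+\deg\tilde p\le(1+\deg p)(1+\deg\tilde p)$. Hence $h\in\mathcal E_{d^2}[-2B,-\alpha]$, and $h$ is feasible in (9).

With $W'=U+t^{1-\alpha}\{\omega(t)+\omega_0(t)\}$, it follows that $|\hat h(t_j)-h(t_j)|\le CW'/t$ for $1\le j\le J$. Lemma 1 with $u=-a$ gives $\int_t^\infty|\hat h-h|\le CW'$. Combining this with (A6) proves the second bound. ∎

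To prove the theorem, take $(a,a_0)=(\alpha,\alpha_0)$. For all $x>0$,

$$
E\{\Delta(x)^2\}\le Mx^{-\alpha}/n,\qquad E\{\Delta_0(x)^2\}\le Mx^{-\alpha_0}/N.
$$

We have $\alpha\le2-1/B$, $1+\theta-\alpha_0/2\le q$ and $q\ge1/(3B^3)$. Minkowski's inequality therefore gives $E(U^2)\le Ct^{2-\alpha}/n$ and, when $s\ge t$, $E(V^2)\le Cs^{2q}/N$. Substitution in Lemma 2 proves (11). ∎

### A.3. Proof of Corollary 1

Let $b=\beta_{\min}$. Write both expansions in (1) with second-order exponent $b$, replacing $D$ or $D_0$ by zero if its original exponent exceeds $b$. Integration by parts gives

$$
\int_{(x,\infty)}y^{-b}\,dF_0(y)=\frac{\alpha c_0}{\alpha+b}\,x^{-\alpha-b}+O(x^{-\alpha-2b}).
$$

Choose

$$
\lambda(x)=\frac c{c_0}\Big\{1+(D-D_0)\frac{\alpha+b}{\alpha}x^{-b}\Big\},\qquad h_0(x)=c_0x^{-\alpha}(1+D_0x^{-b}).
$$

The left-hand sides of (6) and (7) are then $o(x^{-\alpha-b})$. Multiply each by $x^\alpha$ and take its supremum over $[x,\infty)$. This gives non-increasing functions $\omega$ and $\omega_0$ that are $o(x^{-b})$. The remaining assumptions hold for large $B$ and $M$, and $2q=2-\alpha$.

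For fixed $\kappa>0$, take $t=s=\kappa n^{1/(\alpha+2b)}$. Since $N\ge n$, the bound (11) is at most $\{C\kappa^{2-\alpha}+o(1)\}n^{-r(b)}$. Letting $\kappa$ tend to zero sufficiently slowly proves the first claim.

Under the stronger remainder condition, $\omega$ and $\omega_0$ are $O(x^{-\rho})$ for some $\rho>b$. The choice $t=s=n^{1/(\alpha+2\rho)}$ proves the second claim. ∎

### A.4. Proof of Theorem 2

The upper bound follows from Theorem 1 and the next lemma.

**Lemma 3.** *Let $N\ge n\ge1$ be real numbers, $v\ge R(n,N)$ and $(a,a_0)=(\alpha,\alpha_0)$. Then $t_v\ge1$, and each of*

$$
t_v^{2-\alpha}/n,\qquad s_v^{2q}/N,\qquad t_v^{-2(\alpha-1+\rho)},\qquad \max(t_v,s_v)^{-2(\alpha-1+\rho_0)}
$$

*is at most $v$.*

*Proof.* The first two bounds are immediate from (10). For $b\ge0$, the number $z=n^{1/(\alpha+2b)}$ satisfies $1\le z\le n^{1/\alpha}$ and

$$
z^{2-\alpha}/n=z^{-2(\alpha-1+b)}=n^{-r(b)}.
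$$

So $v\ge n^{-r(b)}$ implies $t_v\ge z$ and $t_v^{-2(\alpha-1+b)}\le v$. Taking $b=\rho$ gives $t_v\ge1$ and the third bound. Taking $b=\rho_0$ gives the fourth when $v\ge n^{-r(\rho_0)}$.

Otherwise $v\ge N^{-r_0(\rho_0)}$. If $q=1-\alpha+\alpha_0/2$, the same calculation gives $s_v\ge N^{1/(\alpha_0+2\rho_0)}$, and the fourth bound follows. It also follows if $s_v=N^{1/\alpha_0}$.

In the remaining case, $s_v=(Nv)^{3B^3/2}$. By (4), $Nv\ge n^{1-r(\rho)}\ge n^{1/(3B^2)}$. Hence $s_v\ge n^{B/2}$ and $s_v^{-2(\alpha-1+\rho_0)}\le1/n\le v$. ∎

For the one-sample upper bound, use Theorem 1 with $s=0$ and $t=n^{1/\{\alpha+2\min(\rho,\rho_0)\}}$.

We turn to the lower bounds. For $z\ge1$ and $0\le\delta\le1/2$, let $Q_\alpha(z,\delta)$ have density

$$
\tfrac12\alpha x^{-\alpha-1}(1+\delta1_{\{x>z\}})\qquad(x>1),
$$

with its remaining mass at zero. Define $Q_{\alpha_0}(z,\delta)$ in the same way. For $x\ge1$, the survival function of $Q_\alpha(z,\delta)$ is $\{x^{-\alpha}+\delta\max(x,z)^{-\alpha}\}/2$. It satisfies (5) and differs from $(1+\delta)x^{-\alpha}/2$ by at most $\delta x^{-\alpha}1_{\{x<z\}}$. The chi-squared divergence from $F^*$ is

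$$
\tfrac12\delta^2z^{-\alpha}+\tfrac12\delta^2z^{-2\alpha}\le\delta^2z^{-\alpha}.
$$

These statements also hold with $\alpha_0$ and $F_0^*$. The mean of $Q_\alpha(z,\delta)$ exceeds that of $F^*$ by

$$
\tau=\frac{\alpha}{2(\alpha-1)}\,\delta z^{1-\alpha}\ge\delta z^{1-\alpha}.
$$

For $1\le L\le n$, consider two alternatives to $(F^*,F_0^*)$. The first is

$$
\{Q_\alpha(z,\delta),F_0^*\},\qquad z=(n/L)^{1/(\alpha+2\rho)},\qquad\delta=z^{-\rho}/2.
$$

It belongs to $\mathcal P$, with $\lambda(x)=(1+\delta)(\alpha/\alpha_0)x^\theta$ and $h_0(x)=x^{-\alpha_0}/2$. Here $M\ge3B$ ensures that $\lambda\in\Lambda(\theta)$. The second is

$$
\{Q_\alpha(z,\delta),Q_{\alpha_0}(z,\delta)\},\qquad z=\max\{(n/L)^{1/(\alpha+2\rho_0)},(N/L)^{1/(\alpha_0+2\rho_0)}\},\qquad\delta=z^{-\rho_0}/2.
$$

It belongs to $\mathcal P$, with $h_0(x)=(1+\delta)x^{-\alpha_0}/2$ and $\lambda(x)=(\alpha/\alpha_0)x^\theta$, for which (6) has no remainder.

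For these alternatives, $4\tau^2$ is at least the first and the second term of $R(n/L,N/L)$, respectively. Choose the one with the larger $\tau$, so that

$$
\tau^2\ge R(n/L,N/L)/8. \tag{A7}
$$

Under $(F^*,F_0^*)$, the likelihood ratio of the full data has second moment at most $e^{L/2}$, since each perturbed sample contributes a factor of at most $e^{L/4}$.

Let $\sigma_0$ and $\sigma_1$ be the root mean squared errors of $\tilde\mu$ at $(F^*,F_0^*)$ and at the alternative. Let $\mu^*$ be the mean of $F^*$, and let $E_1$ denote expectation under the alternative. As in Brown & Low (1996), the Cauchy–Schwarz inequality gives

$$
\tau\le E_1|\tilde\mu-\mu^*-\tau|+E_1|\tilde\mu-\mu^*|\le\sigma_1+e^{L/4}\sigma_0. \tag{A8}
$$

Take $L=1$. Since $8(1+e^{1/4})^2<42$, we obtain $\max(\sigma_0^2,\sigma_1^2)\ge R(n,N)/42$.

If $\tilde\mu$ uses only the $X_i$, only their likelihood ratio enters (A8). We may then take $z=n^{1/(\alpha+2\rho_0)}$ in the second alternative, which gives the one-sample lower bound. ∎

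### A.5. Proof of Theorem 3

For (i), we may assume that $n$ exceeds a constant depending only on $d$, $B$ and $M$. Indeed, $\hat\mu_{\rm ad}\le n^{1/2}$, $\mu\le1+MB$ and $R(n',N')\ge1/n'$, so smaller $n$ can be absorbed into $C$.

Discarding background observations changes $R(n',N')$ by at most a factor of two. To see this, note that $r_0(\rho_0)\ge2/(3B^2)$, so that $(N')^{-r_0(\rho_0)}\le1/n$ when $N=\lceil n^{2B^2}\rceil$. We may therefore also assume that $\log N\le C\log n$.

Let $G_k$ be the empirical distribution function of $k\ge3$ uniform variables. Apply Bernstein's inequality at the points $i/k$, take a union bound, and use monotonicity between these points. With probability at least $1-k^{-2}$,

$$
|G_k(p)-p|\le C\{(p\log k/k)^{1/2}+\log k/k\}\qquad(0\le p\le1).
$$

By the quantile transformation, there is thus an event $\Omega$ of probability at least $1-2n^{-2}$ on which, for all $x>0$,

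$$
\Delta(x)\le C\big[\{S(x)/n'\}^{1/2}+1/n'\big],\qquad \Delta_0(x)\le C\big[\{S_0(x)/N'\}^{1/2}+1/N'\big]. \tag{A9}
$$

We work on $\Omega$. Both $S(x_n)$ and $S_0(x_n)$ are at least $M^{-1}n^{-1/2}$, so their empirical versions are correct within a factor of two. By (5),

$$
\alpha-4\delta_n\le a\le\alpha-2\delta_n,\qquad \alpha_0-2\delta_n\le a_0\le\alpha_0,\qquad \theta\le\vartheta\le\theta+4\delta_n.
$$

For large $n$, the working values are therefore admissible and pass the check in §2.3.

Fix $v\in\mathcal V$, and let $t,s\ge1$ be the thresholds used by $\hat\mu_v$. The exponents in (10) are Lipschitz in $(a,a_0)$ near the set (4). Also, $\delta_n\le C/\log n$, and the bases of the powers in (10) lie between $1$ and $n^C$. Hence $t$ and $s$ are within constant factors of the thresholds obtained from $(\alpha,\alpha_0,n',N',v)$. Likewise, $x^\vartheta\le Cx^\theta$ for $1\le x\le s_J$.

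In particular, $t_J\le C(n')^{1/\alpha}$ and $s_J\le C(N')^{1/\alpha_0}$. So (A9) gives

$$
\Delta(x)\le C(x^{-\alpha}/n')^{1/2}\quad(0<x\le t_J),\qquad \Delta_0(x)\le C(x^{-\alpha_0}/N')^{1/2}\quad(0<x\le s_J).
$$

Lemma 2 is deterministic and so applies to these data-dependent choices. With $q$ evaluated at $(\alpha,\alpha_0)$, it yields

$$
(\hat\mu_v-\mu)^2\le C\big\{t^{2-\alpha}/n'+s^{2q}/N'+t^{-2(\alpha-1+\rho)}+\max(t,s)^{-2(\alpha-1+\rho_0)}\big\}.
$$

Put $R'=R(n',N')$. By Lemma 3, there is a $K$ depending only on $d$, $B$ and $M$ such that $|\hat\mu_v-\mu|\le Kv^{1/2}$ for all $v\in\mathcal V$ with $v\ge R'$.

For large $n$ we have $1/n'\le R'\le1/2$, so some $v^*\in\mathcal V$ lies in $[R',2R']$. This value passes the comparisons defining $\hat v$. Hence $\hat v\le v^*$, and

$$
|\hat\mu_{\hat v}-\mu|\le|\hat\mu_{\hat v}-\hat\mu_{v^*}|+|\hat\mu_{v^*}-\mu|\le3K(2R')^{1/2}.
$$

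Projection onto $[0,n^{1/2}]$ does not increase the error once $\mu\le n^{1/2}$. The complement of $\Omega$ contributes at most $2/n\le2R'$ to the mean squared error. This proves (i).

For (ii), take $L=\eta\log n$ in §A.4. By the hypothesis and (A7),

$$
e^{L/4}\sigma_0\le n^{-\eta/4}R(n,N)^{1/2}\le8^{1/2}n^{-\eta/4}\tau\le\tau/2
$$

for large $n$. Then (A7) and (A8) give $\sigma_1^2\ge R(n/L,N/L)/32$. Multiplying both arguments of $R$ by $\eta$ changes it by a bounded factor, which proves (ii). ∎

### A.6. Proof of Corollary 2

For $k\ge2$, let $C_k$ be the constant in Theorem 3(i) when $(d,B,M)=(k,k,3k)$. Choose $k_n\to\infty$ so slowly that $C_{k_n}\le\log n$ for large $n$, and let $\hat\mu_\infty$ be $\hat\mu_{\rm ad}$ with $k=k_n$. This choice does not depend on the distributions.

Fix $\rho>0$. Truncating the expansion of $g$ gives a power sum $\lambda$, with exponents at most $\theta$ and no logarithms, such that $x^\theta g(x)-\lambda(x)=O(x^{\theta-\rho})$. Summing over dyadic intervals and using (5), we find

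$$
\int_{(x,\infty)}y^{\theta-\rho}\,dF_0(y)=O(x^{-\alpha-\rho}).
$$

A bounded range of $x$ can be absorbed into $M$. The pair therefore belongs to $\mathcal P(\alpha,\alpha_0,\rho,0)$ for all large $k$.

By Theorem 3, the mean squared error is eventually at most a fixed power of $\log n$ times $n^{-r(\rho)}+N^{-r_0(0)}$. The first claim follows because $r(\rho)\to1$ as $\rho\to\infty$. If $x^{\alpha_0}S_0(x)$ has a complete expansion, we may also take $\rho_0=\rho$. Then $R(n,N)\le2n^{-r(\rho)}$, which gives the last claim. ∎

### A.7. Proof of Proposition 1

Let $F_0=Q_\alpha(z,\delta)$, with $z=n^{1/(\alpha+2\rho_0)}$ and $\delta=z^{-\rho_0}/2$. Conditions (5) and (7) were verified in §A.4. The background sample has the same law under $(F^*,F_0)$ and $(F_0,F_0)$. The likelihood ratio of the second pair to the first therefore has second moment at most $e^{1/4}$, for every $N$. The two means differ by $\tau$, with $\tau^2\ge n^{-r(\rho_0)}/4$. The argument leading to (A8) gives $\tau\le\sigma_1+e^{1/8}\sigma_0$, where $\sigma_0$ and $\sigma_1$ are now the root mean squared errors at these two pairs, and the result follows. ∎
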